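\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}

\title{A cube-root floor for diameter bounds\\
on Lennard--Jones clusters,\\
and a conditional upper bound of the same order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecomte (2026) refines the Kuznetsov--Sahinidis upper bound on the diameter of an optimal Lennard--Jones cluster and shows that it has the form $N-\Theta(\sqrt N)$. We ask how far such a bound can be lowered by any method. We prove that every equilibrium of $N$ atoms in $\R^3$, hence every optimal cluster, has diameter at least $1.0508\,N^{1/3}-\tfrac32$, in units of the equilibrium pair distance. Known separation bounds give the constant $0.756$, and only for global minimizers. Our proof needs only the virial identity, and among configurations satisfying that identity the constant cannot exceed $1.0736$, so in that class it is optimal to within $2.2\%$. The bound follows from a density inequality: an equilibrium has at most $1.646$ atoms per unit volume of the $\tfrac34$-neighbourhood of its convex hull, against $1.544$ for the close-packed crystal. We also bound the diameter of optimal clusters from above in terms of their surface energy. If that energy is at least a positive multiple of $N^{2/3}$, a liquid-drop hypothesis that we do not prove, the diameter is $\Theta(N^{1/3})$.
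\end{abstract}

\section{Introduction}\label{sec:intro}

A Lennard--Jones (LJ) cluster is a set $X=\{x_1,\dots,x_N\}\subset\R^3$ with energy
\begin{equation}\label{eq:pot}
E(X)=\sum_{i<j}V_{\mathrm{LJ}}(|x_i-x_j|),\qquad V_{\mathrm{LJ}}(r)=r^{-12}-2r^{-6}.
\end{equation}
We call $X$ an \emph{equilibrium} if it is a critical point of $E$, and \emph{optimal} if it attains the global minimum $V^*_N$.

A deterministic solver has to be told in advance how large an optimal cluster can be. The layer bound of Kuznetsov and Sahinidis \cite{ks}, as refined by Lecomte \cite{lecomte}, gives $\diam X<160$ at $N=200$, and $N-\Theta(\sqrt N)$ in general. This note determines a floor under all such bounds. We prove that every equilibrium satisfies
\begin{equation}\label{eq:intro}
\diam X\;\ge\;c_*N^{1/3}-\tfrac32,\qquad c_*=1.0508\ldots
\end{equation}
(Theorem~\ref{thm:main}). For optimal clusters a lower bound of order $N^{1/3}$ follows from packing, and the content of \eqref{eq:intro} is the constant. A ball cut from the face-centred cubic (fcc) crystal at zero pressure has constant $1.0735\ldots$ Thus \eqref{eq:intro} comes within $2.2\%$ of the crystal, with no assumption on the structure of $X$.

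The proof has two steps. The first finds a positive definite function below the virial $r^{-12}-r^{-6}$, as a difference of two known extremal functions (Sections~\ref{sec:virial} and~\ref{sec:aux}). The second is an integration along chords, which shows that in a convex container the boundary costs no more than a margin of $\tfrac34$ (Section~\ref{sec:convex}). Section~\ref{sec:numerics} gives the example that limits the constant. Section~\ref{sec:asym} asks whether the order of the floor is attained. It bounds the diameter of an optimal cluster from above using only the sequence $V_n^*$ (Theorem~\ref{thm:upper}). That bound is $O(N^{1/3})$ if the liquid-drop expansion, invoked in \cite[Remark~3]{lecomte} for putative energies, holds for the true ones with a positive surface term. We do not prove this hypothesis, and \eqref{eq:intro} does not use it.

\section{State of the art}\label{sec:soa}

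The published upper bounds that we know of are linear in $N$. After \cite{ks,lecomte}, Lecomte \cite{lecomte2} showed that normalized separable layer relaxations cannot go below $N-O(\sqrt N)$, while an unnormalized one gives $(1-c)N$ for a small $c>0$ and large $N$. Li \cite{li} and Shen \cite{shen} solved the case $N=7$, and Li used it to tighten the diameter bounds for $N\le150$. The obstruction in \cite{lecomte2} concerns one class of proofs, whereas \eqref{eq:intro} concerns the clusters themselves.

Lower bounds on the diameter follow from bounds on the smallest interatomic distance of an optimal cluster \cite{xue,blanc,sabs,yuhjtman}. The best of these, according to \cite{kw}, is Yuhjtman's $0.684$. With Hales's theorem \cite{hales} it limits the asymptotic density to $\sqrt2/0.684^3\approx4.42$, and gives $\diam X\ge(0.756-o(1))N^{1/3}$. We know of no better lower bound. Kiessling and Wales \cite{kw} apply the virial identity to the smallest distance, and Li \cite{li} uses it in relaxations for small $N$. Here it is applied to the largest distance.

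Positive definite minorants are a classical tool for stability \cite{fr} and underlie the linear programming bounds for packing and energy \cite{ce,ck}. Band-limited minorants that touch a potential at the zeros of a Bessel function appear in \cite{cl,cdci}, and the resulting bounds for inverse powers in \cite{hms}. Those energy bounds concern potentials that are completely monotone in $r^2$, which the virial is not. The order $N^{1/3}$ itself is what one expects from the crystallization conjecture \cite{bl}.

\section{The virial identity and the minorants of inverse powers}\label{sec:virial}

Put $A_p(X)=\sum_{i<j}|x_i-x_j|^{-p}$ and
\[
W(X)=A_{12}(X)-A_6(X).
\]
The derivative of $E(sX)$ at $s=1$ is $-12W(X)$. Every equilibrium therefore satisfies the \emph{virial identity} $W(X)=0$.

We write radial functions on $\R^3$ in the variables $u=|x|$ and $t=u^2$. The Fourier transform of the uniform probability measure on the unit ball is
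\begin{equation}\label{eq:product}
\Lambda=\frac{3(\sin u-u\cos u)}{u^3}=\prod_{n\ge1}\Bigl(1-\frac t{t_n}\Bigr),
\end{equation}
where the $\sqrt{t_n}$ are the positive roots of $\tan u=u$ \cite[Ch.~XV]{watson}. We need
\begin{equation}\label{eq:zeros}
t_1=20.19\ldots,\qquad t_2=59.67\ldots,\qquad t_3=118.8\ldots,\qquad \sum_n\frac1{t_n}=\frac1{10};
\end{equation}
the last identity compares the coefficients of $t$ in \eqref{eq:product}. Let
\[
P=\Lambda^2=1-\frac t5+\frac{3t^2}{175}-\frac{4t^3}{4725}+\frac{2t^4}{72765}-\frac{t^5}{1576575}+\frac{t^6}{91216125}-\cdots,
\]
and write $1/P=\sum_{j\ge0}a_jt^j$ for $t<t_1$, with $a_j=0$ for $j<0$. Then
\begin{equation}\label{eq:a}
(a_0,\dots,a_6)=\Bigl(1,\ \frac15,\ \frac4{175},\ \frac{47}{23625},\ \frac{269}{1819125},\ \frac{841}{84459375},\ \frac{117016}{186232921875}\Bigr).
\end{equation}
The band-limited minorant of $t^{-p}$ that touches it at every $t_n$ is
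\begin{equation}\label{eq:gp}
g_p=t^{-p}\Bigl(1-P\sum_{j<p}a_jt^j\Bigr).
\end{equation}
For $t<t_1$ it equals $P\sum_{j\ge0}a_{p+j}t^j$, so it is smooth and $g_p(0)=a_p$. Since $P=O(u^{-4})$, we have $g_p=O(u^{-6})$ at infinity for $p\ge3$.

To subtract two of these functions we need their spectra explicitly. For a polynomial $\phi$, put
\begin{equation}\label{eq:F}
\F\phi=\frac1u\int_0^2\phi(k)\sin(ku)\,dk=\int_{|\xi|\le2}\frac{\phi(|\xi|)}{4\pi|\xi|}\,e^{i\xi\cdot x}\,d\xi,
\end{equation}
and for $j\ge0$ define
\[
\psi_j(k)=\frac92\left(\frac{(2-k)^{2j+2}}{(2j+2)!}-\frac{2(2-k)^{2j+3}}{(2j+3)!}+\frac{(2-k)^{2j+4}}{(2j+4)!}\right).
\]

\begin{lemma}[Spectrum of $g_p$]\label{lem:gp}
For $p\ge1$ we have $g_p=\F\phi_p$, where $\phi_p=\sum_{j=1}^p(-1)^{j-1}a_{p-j}\psi_j$.
\end{lemma}

\begin{proof}
The distance between two independent uniform points of the unit ball has density $3k^2-\frac94k^3+\frac3{16}k^5=k\psi_0(k)$ on $[0,2]$. Hence $P=\F\psi_0$.

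Set $\phi_0=0$. Since $\psi_j''=\psi_{j-1}$, we have $\phi_{p+1}''=a_p\psi_0-\phi_p$. Also $\phi_{p+1}(2)=\phi_{p+1}'(2)=0$, so two integrations by parts give
\[
t\,\F\phi_{p+1}=\phi_{p+1}(0)+\F\phi_p-a_pP.
\]
The constant $\phi_{p+1}(0)$ is found by setting $t=0$. For $p=0$ it is $1$, so $\F\phi_1=(1-P)/t=g_1$. For $p\ge1$ it is $0$ by induction, because $g_p(0)=a_p$. Thus $\F\phi_{p+1}=(g_p-a_pP)/t=g_{p+1}$.
\end{proof}

\section{The auxiliary function}\label{sec:aux}

Set
\begin{equation}\label{eq:eta}
\eta=\frac{a_6}{3a_3}=\frac{117016}{1111485375},\qquad q=\eta^{-1/6}=4.6019\ldots,\qquad b_j=a_{6-j}-\eta\,a_{3-j},
\end{equation}
and define
\begin{equation}\label{eq:g}
g=g_6-\eta\,g_3=t^{-6}-\eta\,t^{-3}-P\sum_{j=1}^6b_jt^{-j}.
\end{equation}
Then $g(0)=\frac23a_6$, and $g=\F\phi$ with $\phi=\sum_{j=1}^6(-1)^{j-1}b_j\psi_j$. Subtraction could destroy both the minorant property and positive definiteness. The next two lemmas show that it destroys neither.

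\begin{lemma}[Shape of $g$]\label{lem:shape}
\leavevmode
\begin{enumerate}
\item[(i)] $g(qx)\le q^{-12}\bigl(|x|^{-12}-|x|^{-6}\bigr)$ for $x\ne0$.
\item[(ii)] $g\ge g(0)\,P/(1-t/t_1)$ for $0\le t<t_1$.
\item[(iii)] There is $u_0>0$ such that $g\ge0$ for $u\le u_0$ and $g\le0$ for $u\ge u_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_j'=a_j-a_{j-1}/t_1$ be the Taylor coefficients of $(1-t/t_1)/P$. By \eqref{eq:product}, both this function and $1/P$ are products of $(1-t/t_1)^{-1}$ with a series having nonnegative coefficients and constant term $1$. Hence $a_{j+1}\ge a_j/t_1>0$ and $a'_{j+1}\ge a'_j/t_1>0$ for $j\ge0$. As $t_1^3<21^3<1/\eta$, it follows that
\[
a_{j+3}>\eta\,a_j,\qquad a'_{j+3}>\eta\,a'_j\qquad(j\ge0).
\]
The first inequality shows that $b_1,\dots,b_6$ are positive, so \eqref{eq:g} gives (i). The second gives (ii), since for $0\le t<t_1$
\[
\Bigl(1-\frac t{t_1}\Bigr)\frac gP=g(0)+\sum_{j\ge1}(a'_{j+6}-\eta\,a'_{j+3})\,t^j\ \ge\ g(0).
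\]

By (i) and (ii), $g>0$ for $u<\sqrt{t_1}$ and $g\le0$ for $u\ge q$. The remaining interval $[\sqrt{t_1},q]$ lies in $[\pi,3\pi/2]$, where
\[
\frac{d\Lambda}{du}=\frac{3\bigl((u^2-3)\sin u+3u\cos u\bigr)}{u^4}<0.
\]
Since $\Lambda$ vanishes at its left endpoint, $P$ increases on this interval. Hence $t^6g=1-\eta t^3-P\sum_jb_jt^{6-j}$ decreases there, which proves (iii).
\end{proof}

\begin{lemma}[Positivity and moments]\label{lem:spectrum}
The Fourier transform $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$ is nonnegative, and
\[
\int_{\R^3}g\,dx=6\pi^2g(0),\qquad \int_{\R^3}|x|\,g\,dx>0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:F} and Fourier inversion, $\hat g=2\pi^2\phi(k)/k$ for $0<k=|\xi|\le2$, and $\hat g=0$ for $k>2$. Since $|x|^2g$ is integrable, $\hat g$ is an even $C^2$ function. Therefore
\begin{equation}\label{eq:cubic}
\phi(k)=\phi'(0)\,k+O(k^3),\qquad \int g\,dx=2\pi^2\phi'(0).
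\end{equation}

(i) \emph{The integral.} The values of $-\psi_j'(0)$ for $j=1,\dots,6$ are
\[
\frac65,\quad\frac{18}{35},\quad\frac4{63},\quad\frac2{495},\quad\frac4{25025},\quad\frac4{921375}.
\]
With \eqref{eq:a} they give the exact identities
\begin{equation}\label{eq:slopes}
\phi_3'(0)=6a_3,\qquad \phi_6'(0)=4a_6.
\end{equation}
Thus $\phi'(0)=4a_6-6\eta a_3=2a_6=3g(0)$, and $\int g\,dx=6\pi^2g(0)$.

(ii) \emph{Positivity.} In the variable $y=1-k/2$ we have $\phi=\frac92\sum_{m=4}^{16}\gamma_my^m$, where
\[
\gamma_m=\frac{2^m}{m!}\times\Bigl(\text{coefficient of $z^m$ in }\ (1-z)^2\sum_{j=1}^6(-1)^{j-1}b_jz^{2j+2}\Bigr).
\]
Take partial sums of the sequence $(\gamma_m)$ three times, and call the result $(\theta_m)$. Then
\[
\phi=\tfrac92(1-y)^3\sum_{m\ge0}\theta_my^m\qquad(0\le y<1).
\]
Put $\delta=\frac89a_6=0.5585\ldots\times10^{-6}$, so that $\phi'(0)k=\frac92\delta(1-y)$. We obtain
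\begin{equation}\label{eq:theta}
\frac{\phi'(0)k-\phi(k)}{k^3}=\frac9{16}\sum_{m\ge0}\bigl((m+1)\delta-\theta_m\bigr)y^m.
\end{equation}
By \eqref{eq:cubic} the left side is a polynomial of degree $13$. Hence $\theta_m=(m+1)\delta>0$ for $m\ge14$. Also $\theta_m=0$ for $m\le3$. The ten remaining values are rational numbers, and Table~\ref{tab:theta} shows that they are positive. So $\phi\ge0$ on $[0,2]$.

(iii) \emph{The first moment.} Insert the identity
\[
|x|=\frac4\pi\int_0^\infty\Bigl(1-\frac{\sin k|x|}{k|x|}\Bigr)\frac{dk}{k^2}
\]
and apply Fubini's theorem. With \eqref{eq:theta} this gives
\[
\frac1{8\pi}\int|x|\,g\,dx=\int_0^2\frac{\phi'(0)k-\phi(k)}{k^3}\,dk+\frac{\phi'(0)}2
=\frac98\Bigl(15\delta-\sum_{m=4}^{13}\frac{\theta_m}{m+1}\Bigr).
\]
Here $15\delta>8.37\times10^{-6}$, while the sum is less than $7.18\times10^{-6}$ by Table~\ref{tab:theta}.
\end{proof}

\begin{table}[t]
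\centering\small
\caption{The coefficients in the proof of Lemma~\ref{lem:spectrum}. Each entry is within $10^{-3}$ of its exact value.}\label{tab:theta}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lrrrrrrrrrr}
\toprule
$m$&4&5&6&7&8&9&10&11&12&13\\
\midrule
$10^6\gamma_m$&$5.034$&$-4.027$&$-10.601$&$6.442$&$11.158$&$-5.317$&$-5.918$&$2.345$&$1.515$&$-0.526$\\
$10^6\theta_m$&$5.034$&$11.075$&$7.521$&$0.814$&$2.112$&$6.097$&$6.852$&$6.721$&$7.220$&$7.822$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convex containers and the lower bound}\label{sec:convex}

We shall compare the atoms with a uniform background, as is customary for jellium \cite{ln}. The next lemma controls the two terms that involve the background.

\begin{lemma}[Convex background]\label{lem:convex}
Let $K\subset\R^3$ be a convex body and put $I=\int g\,dx$.
\begin{enumerate}
\item[(i)] If $K$ contains the ball of radius $3.45$ about $x$, then $\int_Kg(x-x')\,dx'\ge I$.
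\item[(ii)] $\int_K\int_Kg(x-x')\,dx\,dx'\le I\vol K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M(R)=\int_{|x|\le R}g\,dx$. By Lemma~\ref{lem:shape}(iii), $M$ first increases from $0$ and then decreases to $I>0$. The set $\{R:M(R)\ge I\}$ is therefore a half-line $[R_0,\infty)$. For $x\in K$ and a unit vector $\omega$, let $R(x,\omega)$ be the length of the part in $K$ of the ray from $x$ in direction $\omega$. By convexity,
\begin{equation}\label{eq:polar}
\int_Kg(x-x')\,dx'=\frac1{4\pi}\int_{S^2}M\bigl(R(x,\omega)\bigr)\,d\omega.
\end{equation}

(i) By \eqref{eq:polar} it suffices to show that $M(3.45)\ge I$. Let $0\le t<20$. For $n\ge3$, Bernoulli's inequality gives $1-t/t_n\ge(1-t/118)^{118/t_n}$. By \eqref{eq:zeros},
\[
\sum_{n\ge3}\frac1{t_n}<\frac1{10}-\frac1{20.2}-\frac1{60}<\frac4{118}.
\]
Lemma~\ref{lem:shape}(ii) and \eqref{eq:product} now give
\[
\frac g{g(0)}\ \ge\ \Bigl(1-\frac t{20}\Bigr)h(t),\qquad h(t)=\Bigl(1-\frac t{59}\Bigr)^2\Bigl(1-\frac t{118}\Bigr)^8.
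\]
Integrating the polynomials term by term,
\begin{equation}\label{eq:integrals}
\int_0^{3.45}u^2h(u^2)\,du=6.770\ldots,\qquad \frac1{20}\int_0^{3.45}u^4h(u^2)\,du=2.044\ldots
\end{equation}
The difference exceeds $4.72>3\pi/2$. Hence $M(3.45)>4\pi g(0)\cdot3\pi/2=I$.

(ii) Put $H(\ell)=\int_0^\ell(I-M(R))\,dR$. This function starts at $0$, increases on $[0,R_0]$, and then decreases. Its limit is $\int|x|\,g\,dx$, which is positive by Lemma~\ref{lem:spectrum}. So $H\ge0$, that is,
\[
\int_0^\ell M(R)\,dR\le I\ell\qquad(\ell\ge0).
\]
Fix $\omega$ and decompose $K$ into chords parallel to $\omega$. On a chord of length $\ell$, the integral of $M(R(x,\omega))$ is the left side of this inequality. Thus $\int_KM(R(x,\omega))\,dx\le I\vol K$. Average over $\omega$ and use \eqref{eq:polar}.
\end{proof}

The constants in the main result are
\[
\nu_*=\frac{q^3}{6\pi^2}=\frac1{6\pi^2}\sqrt{\frac{1111485375}{117016}}=1.6458\ldots,\qquad
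c_*=\Bigl(\frac6{\pi\nu_*}\Bigr)^{1/3}=1.0508\ldots
\]

\begin{theorem}[Volume and diameter floor]\label{thm:main}
Let $X\subset\R^3$ have $N$ points, and let $K$ be a convex body containing the ball of radius $\frac34$ about each of them. Then
\begin{equation}\label{eq:main}
W(X)\ \ge\ q^6a_3\,\bigl(N-\nu_*\vol K\bigr).
\end{equation}
In particular, if $W(X)\le0$, as holds for every equilibrium and every optimal cluster, then
\[
\vol K\ge\frac N{\nu_*}\qquad\text{and}\qquad \diam X\ge c_*N^{1/3}-\frac32.
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the signed measure consisting of a unit mass at each point $qx_i$, minus $(6\pi^2)^{-1}$ times Lebesgue measure on $qK$. Since $\hat g\ge0$, we have $\iint g(x-x')\,d\mu(x)\,d\mu(x')\ge0$. As $3q/4>3.45$, Lemma~\ref{lem:convex}(i) applies to $qK$ at each $qx_i$. Expanding, and using both parts of that lemma with $I=6\pi^2g(0)$, we obtain
\[
0\ \le\ Ng(0)+2\sum_{i<j}g\bigl(q(x_i-x_j)\bigr)-2Ng(0)+g(0)\,\nu_*\vol K.
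\]
By Lemma~\ref{lem:shape}(i), the sum over pairs is at most $q^{-12}W(X)$. This proves \eqref{eq:main}, because $\frac12q^{12}g(0)=q^6a_3$. The volume bound follows when $W(X)\le0$.

For the diameter bound, take $K$ to be the closed $\frac34$-neighbourhood of the convex hull of $X$. Its diameter is $\diam X+\frac32$, so the isodiametric inequality gives $\vol K\le\frac\pi6(\diam X+\frac32)^3$.
\end{proof}

\section{Numerical values and sharpness}\label{sec:numerics}

\paragraph{Finite sizes.}
At $N=38$ and $N=200$, the first and last sizes refined in \cite{lecomte}, the upper bounds of that paper are $25$ and $160$. By Theorem~\ref{thm:main} they cannot be lowered below $2.03$ and $4.64$. For comparison, the putative optimum at $N=38$, a truncated octahedron, has diameter about $3.1$. The theorem also limits boxes of any proportions: a box with sides $L_1,L_2,L_3$ contains no equilibrium of $N$ atoms unless $\prod_i(L_i+\frac32)\ge0.607\,N$.

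\paragraph{The leading constant.}
The following example shows how little the virial identity has left to give.

\begin{proposition}[Close-packed balls]\label{prop:fcc}
There are $N$-point sets $X_N$, $N\ge2$, with $W(X_N)=0$ and $\diam X_N=(c_{\mathrm{fcc}}+o(1))N^{1/3}$, where $c_{\mathrm{fcc}}=1.0735\ldots<1.022\,c_*$.
\end{proposition}

\begin{proof}
Let $Y_N$ consist of $N$ points nearest the origin in the fcc lattice with minimal distance $1$. That lattice has density $\sqrt2$, so $\diam Y_N\sim(6N/(\pi\sqrt2))^{1/3}$. For $p=6,12$, the ratio $2A_p(Y_N)/N$ tends to the sum $Z_p$ of $|v|^{-p}$ over the nonzero lattice vectors. Indeed this sum converges, and only $o(N)$ points lie within any fixed distance of the boundary. The classical values are $Z_6=14.45392\ldots$ and $Z_{12}=12.13188\ldots$ \cite[Ch.~3]{kittel}.

Put $X_N=s_NY_N$ with $s_N^6=A_{12}(Y_N)/A_6(Y_N)$. Then $W(X_N)=0$, and the claim holds with
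\[
c_{\mathrm{fcc}}^3=\frac6{\pi\sqrt2}\sqrt{\frac{Z_{12}}{Z_6}}=1.2372\ldots\qedhere
\]
\end{proof}

The limiting density of these sets is $\sqrt{2Z_6/Z_{12}}=1.5436\ldots$, which $\nu_*$ exceeds by less than $6.7\%$.

\section{Scope and limitations}\label{sec:scope}

\begin{enumerate}
\item \emph{Direction.} Theorem~\ref{thm:main} limits how far a search box can shrink. It supplies no smaller box and identifies no new optimal cluster.

\item \emph{Inputs.} That theorem uses no putative energies, no separation bound and no structural hypothesis. It covers local minima and saddle points, for every $N$.

\item \emph{Meaning of the $2.2\%$.} The sets in Proposition~\ref{prop:fcc} satisfy the virial identity, but we do not claim that they are equilibria. The near-optimality of $c_*$ is proved for the class $W=0$. Large optimal clusters are expected to be faceted, which would make their constant larger than $c_{\mathrm{fcc}}$.

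\item \emph{The upper bound.} The inequality of Theorem~\ref{thm:upper} below is unconditional, but it yields $O(N^{1/3})$ only under hypothesis \eqref{eq:drop}. We have not computed its constant.
\end{enumerate}

\section*{Reproducibility}

No computer search is involved. The finite calculations are \eqref{eq:a}, \eqref{eq:slopes}, \eqref{eq:integrals} and Table~\ref{tab:theta}, and all concern rational numbers. The tabulated constants used are the three roots in \eqref{eq:zeros} and the two lattice sums in Proposition~\ref{prop:fcc}. As a check on the table, $10^6\gamma_{14}\approx-0.150$ gives $10^6\theta_{14}\approx8.378$, in agreement with the value $\theta_{14}=15\delta$ forced by \eqref{eq:theta}.

\section{Asymptotics of optimal clusters}\label{sec:asym}

This section uses global optimality. The letter $C$ denotes absolute constants, and $B(x,r)$ is a closed ball. We use three facts from \cite{yuhjtman}: optimal clusters exist, their atoms are more than $\frac12$ apart, and $V_N^*\ge-CN$. We also use the property behind the layer construction of \cite{ks}: the projection of an optimal cluster on a line has no gap longer than $1$. Otherwise, narrowing the gap slightly would lower the energy of every pair across it.

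Two distant clusters attract, so $V^*_{m+n}<V^*_m+V^*_n$. Hence $V_n^*$ decreases, and $V^*_n/n$ converges to its infimum $e_\infty$. Define the \emph{surface energy} and its least coefficient up to size $N$ by
\[
S_n=V_n^*-e_\infty n,\qquad \lambda_N=\min_{1\le n\le N}\frac{S_n}{n^{2/3}}.
\]
Both are positive, since $0\le S_{2n}<2S_n$. For a subset $Y$ of an optimal cluster $X$, put
\[
\cut(Y)=\sum_{y\in Y}\ \sum_{z\in X\setminus Y}2|y-z|^{-6}.
\]

\begin{lemma}[Cutting an optimal cluster]\label{lem:cut}
Let $X$ be optimal.
\begin{enumerate}
\item[(i)] If $Y_1,\dots,Y_k\subset X$ are disjoint, with $m\ge1$ atoms in total, then $\sum_iE(Y_i)\le V_m^*+\sum_i\cut(Y_i)$.
\item[(ii)] For $x\in\R^3$ and $R\ge1$,
\[
\cut\bigl(X\cap B(x,R)\bigr)\le CR^2,\qquad \int_0^R\cut\bigl(X\cap B(x,r)\bigr)\,dr\le C\,|X\cap B(x,R)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z$ be the set of remaining atoms. Placing an optimal $m$-cluster far from $Z$ shows that $E(X)\le E(Z)+V_m^*$. Since $V_{\mathrm{LJ}}(r)\ge-2r^{-6}$, we also have $E(X)\ge E(Z)+\sum_iE(Y_i)-\sum_i\cut(Y_i)$.

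(ii) Fix an atom $y$. By separation, the sum of $|y-z|^{-6}$ over the other atoms $z$ with $|y-z|\ge s$ is at most $C(1+s)^{-3}$. Hence
\[
\cut\bigl(X\cap B(x,r)\bigr)\le C\sum_{y\in X\cap B(x,r)}\bigl(1+r-|y-x|\bigr)^{-3}.
\]
The first claim follows because each concentric shell of unit thickness in $B(x,R)$ holds at most $CR^2$ atoms. The second follows by integrating each term over $r\ge|y-x|$.
\end{proof}

A first consequence is that, in optimal clusters, the density bound of Theorem~\ref{thm:main} also holds locally.

\begin{corollary}[Local density]\label{cor:local}
If $X$ is optimal and $B$ is any ball of radius $R\ge1$, then $|X\cap B|\le\nu_*\vol B+CR^{5/2}$.
\end{corollary}

\begin{proof}
Let $Y=X\cap B$; we may assume $|Y|\ge2$. The best dilate of $Y$ has energy $-A_6(Y)^2/A_{12}(Y)$, which is at least $V^*_{|Y|}$. By Lemma~\ref{lem:cut},
\[
\frac{W(Y)^2}{A_{12}(Y)}=E(Y)+\frac{A_6(Y)^2}{A_{12}(Y)}\le E(Y)-V^*_{|Y|}\le CR^2.
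\]
Separation gives $A_{12}(Y)\le CR^3$, so $W(Y)\le CR^{5/2}$. Apply \eqref{eq:main} to $Y$ and the concentric ball of radius $R+\frac34$.
\end{proof}

We next bound the surface energy from above. A crystal cannot serve as trial state, since we do not assume that any crystal attains $e_\infty$. We cut up a much larger optimal cluster instead, using a randomly shifted dyadic grid as in \cite{arora}.

\begin{lemma}[Surface energy from above]\label{lem:surface}
$S_n\le Cn^{2/3}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $X$ be optimal with $N$ atoms, and choose the integer $J\ge0$ with $2^J\le n^{1/3}<2^{J+1}$. Shift a cubic grid of side $2^J$ uniformly at random, and subdivide it dyadically down to side $1$. List the atoms so that those in any one cube, of any of these sizes, are consecutive. Then choose an independent uniform residue modulo $n$, and cut the list after every position with that residue. This produces at most $N/n+2$ blocks of at most $n$ atoms. Each block has energy at least $V_n^*$, and $V_n^*\le0$.

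Consider two atoms at distance $r>\frac12$. They lie in different cubes of side $2^j$ with probability at most $3r2^{-j}$. If they share a cube of side $2^j$, their positions in the list differ by at most $C8^j$, so they fall in different blocks with conditional probability at most $C8^j/n$. Distinguish cases according to the smallest shared cube, if there is one. The probability that the two atoms fall in different blocks is then at most
\[
\frac Cn+\sum_{j=1}^J\frac{3r}{2^{j-1}}\cdot\frac{C8^j}n+\frac{3r}{2^J}\ \le\ Crn^{-1/3}.
\]
Separation gives $A_5(X)\le CN$. So for some outcome, the sum of $2r^{-6}$ over pairs in different blocks is at most $CNn^{-1/3}$. Therefore
\[
V_N^*\ge(N/n+2)\,V_n^*-CNn^{-1/3}.
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

The next proof adapts the cutting and covering arguments familiar from isoperimetric problems. Every atom lies in a piece that is cheap to detach. Only a few disjoint pieces can have comparable sizes, since otherwise merging them would save more surface energy than the cuts cost.

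\begin{theorem}[Diameter from surface energy]\label{thm:upper}
There is an absolute constant $C$ such that every optimal cluster $X$ of $N$ atoms satisfies
\[
\diam X\le C\lambda_N^{-4}N^{1/3}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon\in(0,1)$, to be fixed below.

(i) \emph{A detachable piece around each atom.} For $x\in X$, let $R_x$ be the least $R\in\{1,2,4,\dots\}$ with $|X\cap B(x,R)|\le\varepsilon R^3$. The value $R=1$ fails, so by minimality $|X\cap B(x,R_x/2)|>\varepsilon R_x^3/8$. In particular
\begin{equation}\label{eq:radius}
R_x\le2(N/\varepsilon)^{1/3}.
\end{equation}
By the integral bound in Lemma~\ref{lem:cut}(ii), some $r\in[R_x/2,R_x]$ gives a set $Y_x=X\cap B(x,r)$ with
\[
\varepsilon R_x^3/8<|Y_x|\le\varepsilon R_x^3,\qquad \cut(Y_x)\le C_0\,\varepsilon R_x^2.
\]
Here $C_0$ is absolute. We take it at least as large as the constant in Lemma~\ref{lem:surface}, so that $\lambda_N\le C_0$.

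(ii) \emph{Few disjoint pieces at each scale.} Suppose that $k\ge1$ of the balls $B(x,R_x)$ are disjoint and have the same radius $R$. Let $Y_1,\dots,Y_k$ be their pieces, of total size $m\le k\varepsilon R^3$. Subtracting $e_\infty m$ from both sides of Lemma~\ref{lem:cut}(i) gives
\[
\sum_iS_{|Y_i|}\le S_m+\sum_i\cut(Y_i).
\]
By the definition of $\lambda_N$ and Lemma~\ref{lem:surface},
\[
\tfrac14k\lambda_N\varepsilon^{2/3}R^2\le C_0(k\varepsilon)^{2/3}R^2+C_0k\varepsilon R^2,
\]
that is, $\lambda_N/4\le C_0(k^{-1/3}+\varepsilon^{1/3})$. Now fix $\varepsilon=(\lambda_N/(8C_0))^3$. It follows that $k\le1/\varepsilon$.

(iii) \emph{Covering.} By the Vitali covering lemma, there is a disjoint subfamily of the balls $B(x,R_x)$ whose concentric triples cover $X$. Its radii are powers of two bounded by \eqref{eq:radius}, and each value occurs at most $1/\varepsilon$ times. Their sum is thus at most $4\varepsilon^{-4/3}N^{1/3}$.

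Project on the line through a diametral pair. Every point between the two ends lies within $\frac12$ of a projected atom. The segment is therefore covered by intervals of length $6R_x+1\le7R_x$, one for each selected ball. Hence $\diam X\le28\,\varepsilon^{-4/3}N^{1/3}=28(8C_0)^4\lambda_N^{-4}N^{1/3}$.
\end{proof}

\begin{corollary}[Conditional cube-root law]\label{cor:cube}
Suppose that
\begin{equation}\label{eq:drop}
\liminf_{n\to\infty}\frac{V_n^*-e_\infty n}{n^{2/3}}>0.
\end{equation}
Then, as $N\to\infty$, optimal clusters have diameter $\Theta(N^{1/3})$, and width $\Theta(N^{1/3})$ uniformly over all directions.
\end{corollary}

\begin{proof}
Every $S_n$ is positive, so \eqref{eq:drop} gives $\inf_N\lambda_N>0$. The claim on the diameter follows from Theorems~\ref{thm:main} and~\ref{thm:upper}. If $X$ has width $w$ in some direction, it fits in a box with sides $w$, $\diam X$, $\diam X$. Theorem~\ref{thm:main} then gives $(w+\frac32)(\diam X+\frac32)^2\ge N/\nu_*$, which bounds $w$ from below. Finally $w\le\diam X$.
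\end{proof}

Under \eqref{eq:drop}, the bound of \cite{lecomte} can thus be lowered to within a constant factor of the floor \eqref{eq:intro}. Whether \eqref{eq:drop} holds is left open.

\end{document}
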